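# A Short Proof of Optimality for the Multi-Color Secretary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidates from different groups cannot be compared, an online decision maker has to judge how long to wait for each group. Correa, Cristi, Dütting and Norouzi-Fard proved that one time threshold per group attains the best possible competitive ratio, for any prior over the groups. We give a short, self-contained proof of this theorem. A single explicit function defines the thresholds, evaluates their guarantee, and bounds every online algorithm on every finite instance. The proof also expresses the optimal ratio through one integral and gives an explicit finite-size error term.

## 1. Introduction

Decisions about hiring, admission and lending are often made one applicant at a time, using assessments that are reliable only among applicants of similar background. A rule that ignores this limitation can be biased, and a rule that looks at just one group wastes candidates. It is therefore important to know which rule is best, and to have a reason that is easy to verify.

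This paper concerns the *multi-color secretary problem* of Correa et al. (2021). Their main result (their Theorem 1) says that an optimal rule waits until a group-dependent time and then takes a candidate who leads his or her group. Their argument has five lemmas. Two relate threshold rules on finite instances to their limits. One approximates the exactly optimal algorithm, whose decisions depend on the number of arrivals from every group, by a threshold rule. The last two evaluate threshold rules in the limit and optimize over all threshold vectors.¹

The tools we use instead are familiar. Random arrival times appear in Bruss (1984), and differential equations for limiting secretary values in Mucci (1973) and Gianini & Samuels (1976). Our two constraints on an online algorithm are a multi-color form of those of Buchbinder et al. (2014). Chan et al. (2015) certified optimal thresholds for other secretary problems by continuous duality. Finally, we split a reward into a price and a surplus, as is standard for prophet inequalities (Samuel-Cahn, 1984; see Ehsani et al., 2018, for prices that fall over time).

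¹ Our comparisons and numbering refer to the conference version, which states these lemmas and defers their proofs. We have not consulted the text of the journal version.

### 1.1. Our Results

We prove the theorem of Correa et al. for any number of groups and any prior $p_1\ge\dots\ge p_k$. The optimal ratio takes the form

$$
\exp\left(\int_0^{p_1}\frac{dx}{x+\sum_{j}(p_j-x)^+}\right),\qquad\text{where } z^+=\max\{z,0\}.
$$

The simplification lies in the proof of optimality. We condition on all arrival times and colors, including future ones, and bound an arbitrary algorithm by a weighted sum of two elementary inequalities. The weights make the bound essentially the same wherever the algorithm stops. We need no backward induction, no reduction to threshold rules, no convergence analysis of those rules, and no optimization over thresholds. The only limit theorem used is the Glivenko–Cantelli theorem for uniform samples.

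## 2. The Multi-Color Secretary Problem

There are $k$ colors and $n_j\ge1$ candidates of color $j$. Write $\mathbf n=(n_1,\dots,n_k)$ and $n=\sum_j n_j$. The candidates of each color are strictly ranked, and all $n$ candidates appear in uniformly random order. An online algorithm sees the color of each arrival and its rank among the arrivals of that color so far. It must then accept the candidate and stop, or reject the candidate for good. It may be randomized and may know $\mathbf n$.

A winning color is drawn from a known distribution $\mathbf p=(p_1,\dots,p_k)$, independently of everything else, and is not revealed. The algorithm *succeeds* if it accepts the best candidate of the winning color. Equivalently, it earns $p_j$ for accepting the best candidate of color $j$. We number the colors so that $p_1\ge\dots\ge p_k$.

For equal priors, this amounts to choosing a maximal element from $k$ disjoint chains, a problem studied by Kumar et al. (2011) and Garrod & Morris (2013). The latter prove their upper bound by cutting the process into blocks, dominating the payoffs by an auxiliary process, applying backward induction, and taking two successive limits. The same asymptotic value occurs earlier in the multicriteria problem of Gnedin (1981). Ramsey et al. (2026) study the exact finite optimum for two chains of equal size by dynamic programming.

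### 2.1. Key Definitions

**Competitive ratio.** An offline algorithm sees every candidate but not the winning color, so its best success probability is $p_1$.

**Definition 1** (competitive ratio)**.** For fixed $k$ and $\mathbf p$, the competitive ratio of an online algorithm is $\sup_{\mathbf n}\, p_1/\mathbf P(\text{success on }\mathbf n)$.

**Arrival times.** We give the candidates independent uniform times in $(0,1)$ and index them so that $\tau_1<\dots<\tau_n$. This does not change the problem: the sorted times are independent of the order, so an algorithm can generate them itself or ignore them. Let $c(i)$ be the color of the $i$-th arrival. An arrival is a *record* if it beats all earlier arrivals of its color.

**Discrepancy.** Let $\mu_j$ be the empirical distribution of the $n_j$ arrival times of color $j$, and set

$$
D_j=\sup_{I}\big|\mu_j(I)-|I|\big|,\qquad \Delta=\sum_{j=1}^k p_jD_j,
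$$

where $I$ ranges over subintervals of $[0,1]$. The Glivenko–Cantelli theorem states that the empirical distribution function of an i.i.d. sample converges uniformly to the true one, almost surely. Since $D_j\le1$, it follows that $\mathbf E[\Delta]\to0$ as $\min_j n_j\to\infty$.

### 2.2. Optimal Online Algorithm

We first write down the thresholds, and then prove matching bounds.

#### 2.2.1. The Algorithm

The algorithm is that of Correa et al. (2021).

> **Algorithm 1** GroupThresholds$(\mathbf t)$
>
> Accept the first arrival $i$ that is a record and satisfies $\tau_i>t_{c(i)}$.

To specify the thresholds, define for $x\ge0$

$$
H(x)=x+\sum_{j=1}^k(p_j-x)^+,\qquad \theta(x)=\exp\left(-\int_0^x\frac{dy}{H(y)}\right),\qquad t_j^*=\theta(p_j). \tag{1}
$$

The function $H$ is continuous and positive, and $H(x)=x$ for $x\ge p_1$. Hence $\theta$ maps $[0,\infty)$ bijectively onto $(0,1]$, with continuous derivative $\theta'=-\theta/H<0$. In particular,

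$$0<t_1^*\le\dots\le t_k^*\le t_{k+1}^*:=1.$$

#### 2.2.2. Competitive Ratio

Write $P_j=p_1+\dots+p_j$ and $T_j^*=t_1^*\cdots t_j^*$.

**Theorem 1** (Correa et al., 2021; general probabilities)**.** *Fix $k$ and $\mathbf p$, and let $\mathbf t^*$ be given by (1), so that it does not depend on $\mathbf n$. For every $\mathbf n$, Algorithm 1 with thresholds $\mathbf t^*$ has success probability at least*

$$
W=\sum_{j=1}^k\int_{t_j^*}^{t_{j+1}^*}P_j\,\frac{T_j^*}{t^j}\,dt .
$$

*Its competitive ratio is $p_1/W=1/t_1^*$, and every online algorithm has competitive ratio at least this large.*

For equal priors we have $H(x)=1-(k-1)x$ on $[0,1/k]$, and (1) gives the following.

**Corollary 1** (equal probabilities)**.** *If $k\ge2$ and every $p_j$ equals $1/k$, then the common threshold $k^{-1/(k-1)}$ is optimal, with competitive ratio $k^{1/(k-1)}$.*

Both halves of the proof use the inverse of $\theta$. For $t\in(0,1]$ let

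$$
u(t)=\theta^{-1}(t),\qquad g_j(t)=(p_j-u(t))^+,\qquad V(t)=t\,u(t).
$$

One can think of $u$ as a falling price, of $g_j$ as the surplus of color $j$ at that price, and of $V(t)$ as the value of still searching at time $t$. The function $g_j$ is nondecreasing, takes values in $[0,p_j]$, and is positive exactly when $t>t_j^*$.

From $\theta'=-\theta/H$ we get $t\,u'(t)=-H(u(t))$, and therefore

$$
V'(t)=u(t)-H(u(t))=-\sum_{j=1}^k g_j(t). \tag{2}
$$

Thus $V$ is constant on $(0,t_1^*]$, where it equals $V(t_1^*)=p_1t_1^*$. Integrating (2) gives

$$
V(t)+\sum_{j=1}^k\int_0^t g_j(s)\,ds=p_1t_1^*\qquad\text{for all }t\in(0,1]. \tag{3}
$$

Our first lemma is the classical secretary calculation, applied to each color and evaluated with (2).

**Lemma 1.** *For every $\mathbf n$, Algorithm 1 with thresholds $\mathbf t^*$ succeeds with probability at least $W$. Moreover, $W=p_1t_1^*$.*

*Proof.* Condition on the best candidate of color $j$ arriving at a time $t>t_j^*$. For each color $\ell$ with $t_\ell^*<t$, including $\ell=j$, let $A_\ell$ be the event that no record of color $\ell$ arrives in $(t_\ell^*,t)$.

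Consider the set of candidates of color $\ell$ that arrive before $t$. If it is empty, $A_\ell$ holds. Given any nonempty value of this set, its best member arrives uniformly in $(0,t)$, and $A_\ell$ holds if that member arrives by $t_\ell^*$. So $\mathbf P(A_\ell)\ge t_\ell^*/t$.

The events $A_\ell$ concern different colors and are therefore independent. They all hold with probability at least

$$
S(t)=\prod_{\ell=1}^k\min\{1,t_\ell^*/t\},
$$

and in that case the algorithm accepts the candidate at time $t$. Since $S(t)=T_j^*/t^j$ on $[t_j^*,t_{j+1}^*]$, the success probability is at least

$$\sum_{j=1}^k p_j\int_{t_j^*}^1S(t)\,dt=W.$$

On $(t_j^*,t_{j+1}^*)$ we have $S'=-jS/t$ and, by (2), $V'=ju-P_j$. Hence $(SV)'=-P_jS$. As $SV$ is continuous, $S(t_1^*)=1$ and $V(1)=0$, we obtain $W=V(t_1^*)=p_1t_1^*$. ∎

The second lemma bounds the reward of any algorithm by the left side of (3), evaluated at the time it stops, plus a discrepancy term.

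**Lemma 2.** *For every $\mathbf n$, every online algorithm succeeds with probability at most $p_1t_1^*+2\,\mathbf E[\Delta]$.*

*Proof.* We may assume that the algorithm always accepts someone, since taking the last candidate cannot hurt. Let $\sigma$ be the index it accepts. Condition on the algorithm's random bits and on the entire sequence $(\tau_i,c(i))_{i\le n}$. This fixes $\Delta$, and it suffices to bound the conditional success probability by $p_1t_1^*+2\Delta$. All probabilities below are conditional.

*Two constraints.* Let $m_i=n_{c(i)}$, and suppose that arrival $i$ is the $r_i$-th of its color. Let $\rho_i\in\{1,\dots,r_i\}$ be its rank among these $r_i$ candidates, with $1$ the best. The orders within the colors are independent uniform permutations, and they correspond bijectively to the vectors $(\rho_1,\dots,\rho_n)$. So the $\rho_i$ are independent and uniform. The event $\{\sigma=i\}$ is determined by $\rho_1,\dots,\rho_i$, and $\{\sigma\ge i\}$ by $\rho_1,\dots,\rho_{i-1}$.

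Let $y_i$ be the probability that arrival $i$ is accepted and is the best of its color. Being the best means being the last record of that color, so

$$
y_i=\mathbf P(\sigma=i,\ \rho_i=1)\prod_{r=r_i+1}^{m_i}\Big(1-\frac1r\Big)=\frac{r_i}{m_i}\,\mathbf P(\sigma=i,\ \rho_i=1).
$$

The last probability is at most $\mathbf P(\sigma=i)$. It is also at most $\mathbf P(\sigma\ge i,\ \rho_i=1)=\mathbf P(\sigma\ge i)/r_i$. Thus

$$
y_i\le\frac{r_i}{m_i}\,\mathbf P(\sigma=i)\qquad\text{and}\qquad y_i\le\frac1{m_i}\,\mathbf P(\sigma\ge i). \tag{4}
$$

*Price and surplus.* Split $p_{c(i)}=a_i+g_{c(i)}(\tau_i)$, where $a_i=\min\{p_{c(i)},u(\tau_i)\}$. Multiply the first inequality in (4) by $a_i$ and the second by $g_{c(i)}(\tau_i)$, and sum over $i$. The success probability then satisfies

$$
\sum_{i=1}^n p_{c(i)}\,y_i\ \le\ \mathbf E\left[a_\sigma\frac{r_\sigma}{m_\sigma}+\sum_{i\le\sigma}\frac{g_{c(i)}(\tau_i)}{m_i}\right]. \tag{5}
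$$

We bound the bracket for each value of $\sigma$. Put $t=\tau_\sigma$. Since $r_\sigma/m_\sigma=\mu_{c(\sigma)}((0,t])\le t+D_{c(\sigma)}$, the first term is at most

$$u(t)\,t+p_{c(\sigma)}D_{c(\sigma)}\le V(t)+\Delta.$$

The second term equals $\sum_j\int_{(0,t]}g_j\,d\mu_j$. Each level set $I_{j,z}=\{s\in(0,t]:g_j(s)>z\}$ is an interval, because $g_j$ is monotone. Hence

$$
\int_{(0,t]}g_j\,d\mu_j=\int_0^{p_j}\mu_j(I_{j,z})\,dz\le\int_0^{p_j}\big(|I_{j,z}|+D_j\big)\,dz=\int_0^tg_j(s)\,ds+p_jD_j .
$$

Adding these bounds and applying (3), the bracket in (5) is at most $p_1t_1^*+2\Delta$. ∎

*Proof of Theorem 1.* Lemma 1 gives the guarantee $W=p_1t_1^*$ for every $\mathbf n$, so Algorithm 1 has ratio at most $1/t_1^*$. By Lemma 2, every online algorithm has ratio at least $p_1/(p_1t_1^*+2\,\mathbf E[\Delta])$ for each $\mathbf n$. This quantity tends to $1/t_1^*$ as $\min_jn_j\to\infty$. ∎

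The following two remarks are not needed for the proof.

**Agreement with the original thresholds.** Set $p_{k+1}=0$. On $[p_{j+1},p_j]$ we have $H(x)=P_j-(j-1)x$. Integrating in (1) gives

$$
t_1^*=t_2^*\,e^{p_2/p_1-1},\qquad t_j^*=t_{j+1}^*\left(\frac{P_j-(j-1)p_j}{P_j-(j-1)p_{j+1}}\right)^{1/(j-1)}\quad(2\le j\le k).
$$

This is the recursion in Lemma 4 of Correa et al. (2021).

**Finite instances.** For the empirical distribution function $F_m$ of $m$ independent uniform samples, Massart (1990) proved that $\mathbf P(\sup_t|F_m(t)-t|>x)\le2e^{-2mx^2}$ for all $x>0$. Since $D_j$ is at most twice this supremum with $m=n_j$, integration gives $\mathbf E[D_j]\le\sqrt{2\pi/n_j}$. So on every instance, the success probability of Algorithm 1 is within

$$\sqrt{8\pi}\,\sum_{j=1}^k \frac{p_j}{\sqrt{n_j}}$$

of the online optimum. Because of the conditioning in Lemma 2, this holds even against algorithms that are told all arrival times and colors in advance.

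#### 2.2.3. Fairness

Formula (1) also explains why similar priors lead to similar thresholds. All colors use the same function $\theta$, so equal priors give equal thresholds. If $p_j>p_\ell>0$, then $H(x)\ge x$ yields

$$
1>\frac{t_j^*}{t_\ell^*}=\exp\left(-\int_{p_\ell}^{p_j}\frac{dx}{H(x)}\right)\ge\frac{p_\ell}{p_j}.
$$

This recovers the comparison of thresholds in Theorem 3 of Correa et al. (2021). We refer to that paper for its separate results on selection probabilities.

## 3. Conclusion and Open Problems

The optimality of group thresholds follows from the two constraints (4) and the identity (3). Counting the arrivals of each color can gain an algorithm no more than twice the expected discrepancy of the arrival times, and this vanishes for large groups.

Our error term is probably not tight. For two groups of equal size and equal prior, the computations of Ramsey et al. (2026) suggest a gap of order $1/n$ between the finite optimum and its limit. Is the gap $O(1/\min_jn_j)$ for every fixed $\mathbf p$? It would also be interesting to extend the argument to several selections, with one price function for each number of remaining choices.
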